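# Exact generalized Hessians for optimal value functions with multiple and degenerate minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the generalized Hessian of the optimal value function of a nonconvex parametric program under the linear independence constraint qualification. Zemkoho estimated it from above through coderivatives of the solution map. His estimate needs a qualification condition that fails at the simplest tie between two minimizers and at the simplest degenerate minimizer, and it can be false without that condition. We first give an estimate in terms of the problem data that needs no such condition and allows an arbitrary solution set. Our main result is an exact formula. It applies, under a linear independence condition, to finitely many minimizers, each of which either satisfies the strong second order sufficient condition or degenerates in one direction to any finite order. For almost all smooth data it holds at every parameter if there is one decision variable, or one constraint and at most three parameters, or interior solutions and at most six parameters.

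## 1. Introduction

### 1.1. Purpose of the work

Given $f:\mathbb R^{n+m}\to\mathbb R$ and $g:\mathbb R^{n+m}\to\mathbb R^p$, let
$$
K(x):=\{y\mid g(x,y)\le0\},\qquad \varphi(x):=\min_{y\in K(x)}f(x,y),\qquad S(x):=\operatorname*{argmin}_{y\in K(x)}f(x,y).
$$
Let $\mathcal G$ be the graph of the Clarke subdifferential $\bar\partial\varphi$. The *generalized Hessian* of $\varphi$ at $(\bar x,\bar v)\in\mathcal G$ is
$$
\partial^2\varphi(\bar x|\bar v)(w):=\{x^*\mid (x^*,-w)\in N_{\mathcal G}(\bar x,\bar v)\},
$$
where $N$ denotes the limiting normal cone.

For a unique nondegenerate solution, $\varphi$ has an ordinary Hessian, computed by Fiacco [6]. Bütikofer, Klatte and Kummer [3] give second order expansions when $\varphi$ is $C^{1,1}$. For set-valued $S$ there is a large theory of second order directional derivatives [1], but these do not determine $\partial^2\varphi$.

Estimates of $\partial^2\varphi$ itself are due to Zemkoho [15]. His results for nonconvex problems with set-valued $S$ [15, Theorems 5.3 and 5.4] bound it by sums of coderivatives of $S$. They require that certain sums of vectors from the cones $D^*S(\bar x|y)(0)$ vanish only trivially.

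Exact formulas are available in neighbouring settings. Maxima of finitely many smooth functions with affinely independent gradients are covered by Emich and Henrion [5], and by the calculus of Mordukhovich, Rockafellar and Sarabi [11, 12]. Gfrerer and Outrata [8] treat finite inequality systems with dependent gradients. Ding, Sun and Ye [4] treat the semidefinite cone.

The results for finite systems apply to $\varphi$ when every minimizer continues as a smooth branch. This excludes, for instance,
$$
\varphi(x)=\min_{|y|\le1}\ (y^4+x_2y^2+x_1y) \tag{1.1}
$$
at $x=0$, where one minimizer splits into two. Such points persist under small perturbations of the data; see Bryzgalova [2]. In (1.1) both the qualification condition and the estimate of [15] fail (Example 5.2). We know of no earlier formula for $\partial^2\varphi$ at such points.

### 1.2. Overview of the results and plan of the paper

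Throughout, $L(x,y,u):=f(x,y)+u^\top g(x,y)$, and the following assumption is in force.

**(A)** The functions $f,g$ are $C^2$, $K(\bar x)\ne\emptyset$, and $K$ is locally bounded at $\bar x$. For every $y\in S(\bar x)$, the gradients $\nabla_yg_i(\bar x,y)$ of the active constraints are linearly independent (LICQ).

Under (A) alone, Theorem 4.1 restricts the domain of $\partial^2\varphi(\bar x|\bar v)$ and places its values in explicit half-spaces. In general, first and second derivatives of the data give no smaller closed bound (Example 5.3).

The main result is Theorem 5.1. It concerns smooth data with finitely many solutions $y^s$, and states that
$$
\partial^2\varphi(\bar x|\bar v)(w)=\Big\{\sum_s\Big(\alpha_sH_sw+\sum_jc_{s,j}v_{s,j}\Big)\ \Big|\ \sum_sc_{s,0}=0,\ \ c\text{ satisfies (5.1), (5.2)}\Big\}. \tag{1.2}
$$
Here the $\alpha_s$ are the barycentric coordinates of $\bar v$, the matrices $H_s$ and vectors $v_{s,j}$ are computed from derivatives of the data at $(\bar x,y^s)$, and (5.1), (5.2) are explicit complementarity conditions. Equality holds under a linear independence condition (T), and the inclusion "$\subseteq$" under a weaker one (Q). Proposition 5.4 shows that (T) is generic.

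The main tool, proved in Section 2, is a formula for the limiting normal cone to the complementarity set of nonnegative univariate polynomials. Section 3 describes the local structure of $\varphi$. Sections 4 and 5 contain the results above, and Section 6 discusses their limits.

## 2. Notation and auxiliary tools

### 2.1. Background

A vector $\xi$ is an *$\varepsilon$-normal* to a closed set $C$ at $z\in C$ if $\langle\xi,z'-z\rangle\le(\varepsilon+o(1))|z'-z|$ as $z'\to z$ in $C$. *Regular normals* are $0$-normals. The cone $N_C(z)$ consists of the limits of regular normals at points tending to $z$. We use the following known facts.

**(F1)** Limits of $\varepsilon_k$-normals at $z_k\to z$, with $\varepsilon_k\to0$, belong to $N_C(z)$ [10, Theorem 1.6].

**(F2)** Let $Z=\Phi^{-1}(\Omega)$, with $\Phi$ of class $C^1$ and $\Omega$ closed. If $\nabla\Phi(\zeta)^\top$ annihilates no nonzero element of $N_\Omega(\Phi(\zeta))$, then $N_Z(\zeta)\subseteq\nabla\Phi(\zeta)^\top N_\Omega(\Phi(\zeta))$. Equality holds if $\nabla\Phi(\zeta)$ is surjective. The normal cone to a product is the product of the normal cones [14, 6.14, 6.7, 6.41].

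**(F3)** (Malgrange preparation [9, Chapter IV].) Let $F(z,t)$ be $C^\infty$, with $t\in\mathbb R$ and $F(\bar z,t)=\kappa t^d+o(t^d)$, $\kappa\neq0$. Then near $(\bar z,0)$,
$$
F(z,t)=U(z,t)\Big(t^d+\sum_{j<d}G_j(z)t^j\Big),
$$
where $U$ and the $G_j$ are $C^\infty$, $U(\bar z,0)=\kappa$ and $G_j(\bar z)=0$.

For $\Theta:=\{(a,b)\in\mathbb R^2_+\mid ab=0\}$ one has
$$
N_\Theta(0,b)=\mathbb R\times\{0\}\quad(b>0),\qquad N_\Theta(0,0)=\{(a^*,b^*)\mid a^*b^*=0\}\cup\mathbb R^2_-.
$$

### 2.2. The complementarity set of nonnegative polynomials

Let $d\ge3$ and let $J$ be $\mathbb R_+$ or $\mathbb R$, with $d$ even if $J=\mathbb R$. Let $\Omega(J,d)$ be the set of pairs $(P,\mu)$ such that $P$ is a monic polynomial of degree $d$, $P\ge0$ on $J$, and $\mu$ is a finite nonnegative measure on the zeros of $P$ in $J$.

We identify $P$ with its $d$ lower coefficients and $\mu$ with its moments of orders $0,\dots,d-1$. Then $\Omega(J,d)$ is a closed subset of $\mathbb R^d\times\mathbb R^d$. A normal is a pair $(\ell,W)$, where $W=\sum_{j<d}W_jt^j$ and $\ell$ is a linear functional on polynomials of degree below $d$. We write $\ell_j:=\ell(t^j)$. The pairing with a direction $(\dot P,\dot\mu)$ is $\ell(\dot P)+\dot\mu(W)$.

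For $\beta\ge0$ put
$$
\rho_0:=\begin{cases}0,&\beta=0,\\1,&\beta>0,\ J=\mathbb R_+,\\2,&\beta>0,\ J=\mathbb R,\end{cases}
\qquad
\Gamma_\rho:=\begin{cases}[0,\infty),&2\rho<d,\\ [0,\beta/2],&2\rho=d,\\ \{0\},&2\rho=d+1.\end{cases}
$$
Let $\mathcal N(J,d,\beta)$ consist of all $(\ell,W)$ for which there are an integer $\rho$ with $\rho_0\le\rho\le\lceil d/2\rceil$ and a number $\gamma\in\Gamma_\rho$ such that
$$
W_j=0\ \ (j<\rho),\qquad \ell_j=0\ \ (j>\rho),\qquad \ell_\rho=\gamma W_\rho, \tag{2.1}
$$
$$
W_\rho\le0\quad\text{if }\rho=\rho_0\text{ and }\gamma\in\operatorname{int}\Gamma_\rho. \tag{2.2}
$$

**Theorem 2.1.** *For every $\beta\ge0$, $\ N_{\Omega(J,d)}(t^d,\beta\delta_0)=\mathcal N(J,d,\beta)$.*

We first study regular normals at an arbitrary $(P,\mu)\in\Omega(J,d)$. Let $t_i$ be the zeros of $P$ in $J$, with multiplicities $n_i$ and masses $\beta_i:=\mu(\{t_i\})$. Interior zeros have even multiplicity. Write $[D]_{i,j}:=D^{(j)}(t_i)/j!$. Each zero receives a type and an integer $o_i$.

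- *Type 1:* $t_i$ is the endpoint of $J$, $n_i=1$ and $\beta_i>0$. Put $o_i=1$.
- *Type 2:* $t_i$ is interior, $n_i=2$ and $\beta_i>0$. Put $o_i=1$.
- *Type 3:* all other zeros. Put $o_i=0$ if $\beta_i=0$. If $\beta_i>0$, put $o_i=1$ at the endpoint and $o_i=2$ in the interior.

For types 2 and 3 we have $2o_i\le n_i$, and we set $\pi_i:=[P]_{i,2o_i}\ge0$.

**Lemma 2.2.** *Let $(\ell,W)$ be a regular normal at $(P,\mu)$. Then $W(t_i)\le0$, and $[W]_{i,j}=0$ for $j<o_i$. The functional $\ell$ is a linear combination of the $[\,\cdot\,]_{i,j}$ with $j\le\min(o_i,n_i-1)$. If $\lambda_i$ is the coefficient of $[\,\cdot\,]_{i,o_i}$ and $w_i:=[W]_{i,o_i}$, then*
$$
\begin{array}{ll}
\lambda_i=0&\text{for type 1},\\
\beta_iw_i=2\pi_i\lambda_i&\text{for type 2},\\
\lambda_i\le0,\quad w_i\le0,\quad \beta_iw_i\le2\pi_i\lambda_i&\text{for type 3}.
\end{array}
$$
*In particular $m_i:=\lambda_iw_i\ge0$, and $2\pi_i\lambda_i^2\le\beta_im_i$ for types 2 and 3.*

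*Proof.* Varying $\beta_i$ gives $W(t_i)\le0$, with equality if $\beta_i>0$.

Let $D$ have degree below $d$. Suppose that it vanishes to order at least $n_i$ at the zeros of types 1 and 2, and to order exactly $o_i$, with $[D]_{i,o_i}>0$, at those of type 3. Then $D\ge0$ on $J$ near the zeros of type 3, and $|D|\le CP$ on the rest of $J$. Hence $(P+\varepsilon D,\mu)\in\Omega(J,d)$ for small $\varepsilon>0$, and $\ell(D)\le0$. The functionals $[\,\cdot\,]_{i,j}$, $j<n_i$, are independent by Hermite interpolation. This gives the form of $\ell$, and $\lambda_i\le0$ for type 3.

Next let $\beta_i>0$ and $n_i\ge2$. Replace a factor $(t-t_i)^2$ of $P$ by $(t-t_i-\varepsilon)^2$, and move the mass $\beta_i$ to $t_i+\varepsilon$. We obtain
$$
\beta_iW'(t_i)\le2\,\ell\big(P/(t-t_i)\big).
$$
At interior zeros $\varepsilon$ may have either sign, so equality holds there. The right side is $2\pi_i\lambda_i$ if $o_i=1$, and $0$ if $o_i=2$.

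If $o_i=2$, we may also replace a factor $(t-t_i)^4$ by $((t-t_i)^2-\varepsilon)^2$ and put the mass $\beta_i/2$ at each of $t_i\pm\sqrt\varepsilon$. This gives $\beta_iw_i\le2\ell(P/(t-t_i)^2)=2\pi_i\lambda_i$. The remaining assertions follow. ∎

**Lemma 2.3.** *Suppose that every $t_i$ is an interior double zero or is of type 1. Let $R:=\prod_{\beta_i>0}(t-t_i)$ and $\sigma:=\sum_i\sigma_i\delta_{t_i}$, where*
$$
\sigma_i=0\ \text{ for type 1},\qquad \sigma_i=\beta_iR'(t_i)^2/P''(t_i)\ \text{ for type 2},
$$
*and $\sigma_i\ge0$ is arbitrary if $\beta_i=0$. Let $W=RV$ have degree below $d$, with $W(t_i)\le0$ for all $i$. If*
$$
\ell(RD)=\int VD\,d\sigma\qquad\text{whenever }\deg RD<d, \tag{2.3}
$$
*then $(\ell,W)$ is a regular normal at $(P,\mu)$.*

*Proof.* A functional that vanishes on the multiples of $R$ is a combination of evaluations at the roots of $R$. So (2.3) gives
$$
\ell(D)=\sum_ic_iD(t_i)+\sum_{\text{type 2}}\frac{\beta_iW'(t_i)D'(t_i)}{P''(t_i)},
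$$
with $c_i=\sigma_iW(t_i)/R(t_i)^2\le0$ if $\beta_i=0$.

Let $(P+D,\tilde\mu)\to(P,\mu)$ in $\Omega(J,d)$. Near $t_i$, the polynomial $P+D$ has a unique local minimizer $\tilde t_i$ on $J$. It equals $0$ for type 1, and $t_i-D'(t_i)/P''(t_i)+o(|D|)$ otherwise. We have $\tilde\mu=\sum\tilde\beta_i\delta_{\tilde t_i}$ with $\tilde\beta_i\to\beta_i$. The value $(P+D)(\tilde t_i)=D(t_i)+o(|D|)$ is nonnegative, and it is zero if $\beta_i>0$. Since $\mu(W)=0$,
$$
\ell(D)+(\tilde\mu-\mu)(W)=\sum_ic_i(P+D)(\tilde t_i)+\sum_i\tilde\beta_iW(t_i)+o(|D|)\le o(|D|).\qquad∎
$$

*Proof of Theorem 2.1, inclusion "$\subseteq$".* Let regular normals $(\ell,W)$ at points $(P,\mu)\to(t^d,\beta\delta_0)$ converge to $(\bar\ell,\bar W)$. We omit the sequence index and pass to subsequences freely. All complex roots of $P$ tend to $0$.

The formula in Lemma 2.2 extends $\ell$ to all polynomials, and the extension vanishes on the multiples of $P$. Extend $\bar\ell$ by zero on the multiples of $t^d$. Division by $P$ shows that $\ell(D)\to\bar\ell(\bar D)$ whenever $D\to\bar D$ with bounded degree.

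*Step 1.* By Lemma 2.2, $\ell(DW)=\sum m_iD(t_i)$ for every polynomial $D$. The $m_i$ are nonnegative and their sum $\ell(W)$ is bounded. Hence
$$
\bar\ell(\bar W)\ge0,\qquad\bar\ell(D\bar W)=D(0)\,\bar\ell(\bar W).
$$
Let $j_0\le\infty$ be the order of vanishing of $\bar W$ at $0$. For $j>j_0$, the monomial $t^j$ is congruent modulo $t^d$ to some $D\bar W$ with $D(0)=0$. Thus $\bar\ell_j=0$ for $j>j_0$.

*Step 2.* Let $k:=\lceil d/2\rceil$. The polynomial $t^{2k-d}P$ is a product of $k$ factors of the form $(t-a)^2+b^2$ or, if $J=\mathbb R_+$, of the form $(t+a)(t+b)$ with $a,b\ge0$. On $J$ these dominate $(t-a)^2$ and $t^2$, respectively. So there are monic polynomials $T\to t^k$ with $T^2\le t^{2k-d}P$ on $J$.

The polynomial $T$ vanishes to order at least $o_i$ at $t_i$, and $[T]_{i,o_i}^2\le t_i^{2k-d}\pi_i$ for types 2 and 3. Lemma 2.2 and the Cauchy–Schwarz inequality give
$$
\ell(t^jT)^2=\Big(\sum_i\lambda_i[T]_{i,o_i}t_i^j\Big)^2\le\frac12\,\ell(W)\int t^{2j+2k-d}\,d\mu\qquad(j\ge0).
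$$
In the limit, $\bar\ell_j=0$ for $j>d/2$, and $\bar\ell_k^2\le\frac\beta2\bar\ell(\bar W)$ if $d=2k$.

Put $\rho:=\min(j_0,k)$. Then $\bar\ell(\bar W)=\bar\ell_\rho\bar W_\rho$, and Steps 1 and 2 give (2.1) with some $\gamma\in\Gamma_\rho$.

*Step 3: $\rho\ge\rho_0$.* If $\beta>0$, then $\mu\neq0$ and $W$ vanishes on its support, so $\bar W_0=0$. If also $J=\mathbb R$, translating $(P,\mu)$ in both directions gives $\mu(W')=\ell(P')$. Hence $\beta\bar W_1=d\,\bar\ell_{d-1}=0$.

*Step 4: condition (2.2).* Suppose that $\bar W_{\rho_0}>0$. We show that $\gamma$ is an endpoint of $\Gamma_{\rho_0}$.

If $\rho_0=0$, then $W>0$ near $0$. So $P$ has no zeros in $J$, and $\ell=0$.

If $\rho_0=1$, then $W'>0$ near $0$. So $\mu$ has a single atom $t_1$, it has type 1 or 2, and all other zeros lie to its left. Type 2 would give $m_1=\beta_1W'(t_1)^2/P''(t_1)\to\infty$, because $d\ge3$. Hence $t_1=0$ is the only zero and has type 1, so $\bar\ell_1=0$.

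If $\rho_0=2$, then $W''>0$ near $0$, so all atoms have type 2. Choose an atom $t_1$ and write $W=(t-t_1)(t-b)V$, with $b\to0$ and $V\to\bar W/t^2$. Since $W(t_i)\le0$, all $t_i$ lie between $t_1$ and $b$. There are two cases.

If $t_1$ is the only atom, then
$$
\ell\big((t-t_1)VD\big)=\sum_i\chi_iD(t_i),\qquad \chi_1=\lambda_1V(t_1),\quad\chi_i=\lambda_i(t_i-t_1)V(t_i)\ \ (i\ne1).
$$
Each $\chi_i$ is zero or has the sign of $t_1-b$. Taking $D=1$ shows that $\sum|\chi_i|$ is bounded. Taking $D=t-b$ then gives $\ell(W)\to0$, so $\gamma=0$.

Otherwise $t_2=b$ is a second atom. Write $P=(t-t_1)^2(t-t_2)^2E$, where $E\to t^{d-4}$. Then $m_i=\beta_iV(t_i)^2/(2E(t_i))$ for $i=1,2$. Boundedness of $m_1+m_2$ forces $d=4$. Then $E=1$ and $\bar\ell(\bar W)=\beta\bar W_2^2/2$, so $\gamma=\beta/2$. ∎

*Proof of Theorem 2.1, inclusion "$\supseteq$".* Let $(\bar\ell,\bar W)$ satisfy (2.1) and (2.2), and put $V_0:=\bar W/t^\rho$. The normal cone is closed, so we may assume that $\bar W_\rho<0$ whenever (2.2) applies. For the same reason we may assume that $\gamma\in\operatorname{int}\Gamma_\rho$ when $J=\mathbb R$, $\beta>0$ and $\rho\ge3$.

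We apply Lemma 2.3 at points $(P,\mu)$ that tend to $(t^d,\beta\delta_0)$ as $\varepsilon\downarrow0$. We let $\ell$ agree with $\bar\ell$ in degrees below $\deg R$, and define it by (2.3) on the multiples of $R$. Put $E_0:=1$ and $E_q:=t^q+\varepsilon^{q+1}$ for $q\ge1$.

*First scheme.* Suppose that $\deg R=\rho$ and $\sigma(J)\to\gamma$, and take $V=V_0$. Then $RV\to\bar W$ and $\ell(RD)\to\gamma\bar W_\rho D(0)$, so $\ell\to\bar\ell$. This settles the following cases.

(a) $\beta=0$ and $\rho=0$. Take $\mu=0$. If $\gamma=0$, take $P=E_d$. Otherwise take $P=(t-\varepsilon)^2E_{d-2}$ and $\sigma=\gamma\delta_\varepsilon$.

(b) $\beta=0$ and $1\le\rho\le d/2$. Take $R=\prod_{i=1}^{\rho}(t-i\varepsilon)$ and $P=R^2E_{d-2\rho}$. Put the mass $2\gamma\varepsilon^{d-2\rho}+\varepsilon^d$ at $\varepsilon$, and $\varepsilon^d$ at the other roots. Here $\sigma_i=\beta_i/(2E_{d-2\rho}(t_i))$.

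(c) $J=\mathbb R_+$, and either $\rho\ge2$ or $(\rho,\gamma)=(1,0)$. Take $R=\prod_{i=0}^{\rho-1}(t-i\varepsilon)$ and $P=t^{-1}R^2E_{d-2\rho+1}$. Give the positive roots the masses of (b), so that $\sigma_i=\beta_it_i/(2E_{d-2\rho+1}(t_i))$. Give $0$ a positive mass such that $\mu(J)\to\beta$. This is possible because $\gamma\in\Gamma_\rho$.

(d) $J=\mathbb R_+$, $\beta>0$, $\rho=1$ and $\gamma>0$. Take $P=t(t-\varepsilon)^2E_{d-3}$, $\mu=\beta\delta_0$ and $\sigma=\gamma\delta_\varepsilon$.

(e) $J=\mathbb R$, $\beta>0$, $d=4$ and $\gamma=\beta/2$. Take $P=(t^2-\varepsilon^2)^2$, with masses $\beta/2$ at $\pm\varepsilon$.

Zeros of mass zero occur only in (a) and (d). There $W(\varepsilon)<0$, because $\bar W_\rho<0$.

*Second scheme.* Suppose that $\deg R=\rho-1$, $\sigma(J)\to\infty$ and $\int(t-b)^2d\sigma\to\gamma$, where $b$ is the barycenter of $\sigma$. For each fixed polynomial $D$,
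$$
\int(t-b)D\,d\sigma=\int(t-b)(D-D(b))\,d\sigma=O(1).
$$
Take $V=(t-b)V_0+e$, with the constant $e$ chosen so that $\int V\,d\sigma=\bar\ell_{\rho-1}$. Then $e=O(1/\sigma(J))$, and
$$
RV\to\bar W,\qquad\ell(R)=\bar\ell_{\rho-1},\qquad\ell\big((t-b)RD\big)\to\gamma\bar W_\rho D(0).
$$
Again $\ell\to\bar\ell$. This settles the remaining cases, in all of which $J=\mathbb R$ and $\beta>0$.

(f) $\rho=2$ and $\gamma=0$. Take $P=t^2E_{d-2}$ and $\mu=\beta\delta_0$.

(g) $\rho=2$ and $\gamma\in\operatorname{int}\Gamma_2$. Take $P=t^2(t-\varepsilon)^2E_{d-4}$, $\mu=\beta\delta_0$ and $\sigma(\{\varepsilon\})=c/\varepsilon^2$. Then $\sigma(\{0\})=\beta/(2\varepsilon^2E_{d-4}(0))$ and
$$
\int(t-b)^2d\sigma=\big(1/c+2E_{d-4}(0)/\beta\big)^{-1}.
$$
This tends to $\gamma$ for a suitable $c>0$. The sign requirement of Lemma 2.3 holds because $\sigma(J)V(\varepsilon)=\varepsilon\sigma(\{0\})V_0(\varepsilon)+O(1)\to-\infty$.

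(h) $\rho\ge3$ and $\gamma\in\operatorname{int}\Gamma_\rho$. Take $R=(t+\varepsilon)\prod_{i=1}^{\rho-2}(t-i\varepsilon)$ and $P=(t^{d-2\rho+2}+c\varepsilon^2)R^2$. Put the mass $\beta/2$ at each of $\pm\varepsilon$, and $\varepsilon^d$ at the other roots. Then $\int(t-b)^2d\sigma$ tends to $\beta/(2c)$ if $2\rho<d$, and to $\beta/(2+2c)$ if $2\rho=d$. Choose $c>0$ so that this limit is $\gamma$. ∎

## 3. On the subdifferential and the local structure of the value function

Under (A), $\varphi$ is Lipschitz near $\bar x$, and the solutions for parameters near $\bar x$ lie near $S(\bar x)$. Each has a unique multiplier $u(x,y)$, which is continuous on $\operatorname{gph}S$. By Gauvin and Dubeau [7], for $x$ near $\bar x$,
$$
\bar\partial\varphi(x)=\operatorname{co}\{v(x,y)\mid y\in S(x)\},\qquad v(x,y):=\nabla_xL(x,y,u(x,y)). \tag{3.1}
$$

Fix $\bar y\in S(\bar x)$, with multiplier $u$. Let $\nu$ and $\theta$ be the sets of active indices with $u_i>0$ and $u_i=0$, respectively. By LICQ, the functions $\xi_i=-g_i$, $i\in\nu\cup\theta$, can be completed by affine functions to an $x$-dependent local coordinate system $\xi$ for $y$, centered at $(\bar x,\bar y)$. We call such coordinates *adapted*, and write $y=Y(x,\xi)$ and $\tilde f(x,\xi):=f(x,Y(x,\xi))$.

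In adapted coordinates the feasible set does not depend on $x$. The chain rule and $\nabla_yL=0$ give the following.

- At nearby solutions, $\nabla_x\tilde f=v(x,y)$.
- At $(\bar x,0)$, $\partial\tilde f/\partial\xi_i=u_i$ for active $i$.
- At $(\bar x,0)$, $\nabla^2\tilde f$ is the pullback of the Hessian $\nabla^2L(\bar x,\bar y,u)$ in the variables $(x,y)$.

Put
$$
\mathcal T:=\{a\mid\nabla_yg_i(\bar x,\bar y)a=0,\ i\in\nu\},\qquad
\mathcal T_0:=\{a\in\mathcal T\mid\nabla_yg_i(\bar x,\bar y)a=0,\ i\in\theta\}.
$$
If $|\theta|\le1$, the form $\nabla^2_{yy}L$ is positive semidefinite on $\mathcal T$ by the second order necessary condition.

**Definition 3.1.** The solution $\bar y$ is *regular* if $\nabla_{yy}^2L$ is positive definite on $\mathcal T$, that is, if the strong second order sufficient condition holds. It has *corank one* if the restriction of this form to $\mathcal T$ has a one-dimensional kernel and either

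- $\theta=\emptyset$ (the *two-sided* case), or
- $|\theta|=1$ and the form is positive definite on $\mathcal T_0$ (the *one-sided* case).

Let the data be $C^\infty$ and let $\bar y$ be of one of these kinds. Split the coordinates as $\xi=(\xi_\nu,t,\xi')$. In the regular and one-sided cases, take $t:=\xi_\theta$ and $J:=\mathbb R_+^{|\theta|}$. In the two-sided case, let $t$ be a linear function of $y-\bar y$ that does not vanish on the kernel, and take $J:=\mathbb R$.

In all cases $\nabla^2_{\xi'\xi'}\tilde f$ is positive definite. By the implicit function theorem, the *reduced function*
$$
h(x,t):=\min_{\xi'\text{ near }0}\tilde f(x,0,t,\xi')
$$
and the corresponding minimizer $y(x,t)$ are $C^\infty$. Their derivatives at $(\bar x,0)$ are obtained from those of $f$ and $g$ by implicit differentiation.

We have $\nabla_th(\bar x,0)=0$. The matrix $Q:=\nabla^2_{tt}h(\bar x,0)$ is a Schur complement of $\nabla^2_{yy}L|_{\mathcal T}$, so it is positive definite in the regular case and zero in the corank one case. A corank one solution has *finite order* $d$ if
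$$
h(\bar x,t)=\varphi(\bar x)+\kappa t^d+o(t^d),\qquad\kappa\neq0.
$$
Optimality then gives $\kappa>0$. Moreover $d\ge3$, and $d$ is even if $J=\mathbb R$.

**Lemma 3.2.** *Let $S(\bar x)=\{y^1,\dots,y^r\}$, with each $y^s$ regular or of corank one. For small $\delta>0$ and $x$ near $\bar x$,*
$$
\varphi(x)=\min\{h_s(x,t)\mid 1\le s\le r,\ t\in J_s,\ |t|\le\delta\},
$$
*and $\bar\partial\varphi(x)$ is the convex hull of the vectors $\nabla_xh_s(x,t)$ over the minimizing pairs $(s,t)$.*

*Proof.* The points $y_s(x,t)$ with small $t\in J_s$ are feasible. Every $y\in S(x)$ lies near some $y^s$. There $\tilde f$ is strictly increasing in each $\xi_i$, $i\in\nu$, and strongly convex in $\xi'$. So $y=y_s(x,t)$ for a small $t\in J_s$. Now apply (3.1). ∎

## 4. Generalized Hessian estimate for arbitrary solution sets

For $y\in S(\bar x)$ write $v(y):=v(\bar x,y)$ and
$$
q(y,w):=\inf_a\big\{\big\langle\nabla^2L(\bar x,y,u(\bar x,y))(w,a),(w,a)\big\rangle\ \big|\ \nabla g_i(\bar x,y)(w,a)=0\text{ for all active }i\big\}.
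$$
This value lies in $[-\infty,\infty)$. Such quadratic subproblems are familiar from directional sensitivity analysis [1].

**Theorem 4.1.** *Assume only (A), and let $x^*\in\partial^2\varphi(\bar x|\bar v)(w)$. Then $\bar v$ is a finite convex combination $\sum_s\alpha_sv(y^s)$, with $\alpha_s>0$ and $y^s\in S(\bar x)$, such that*
$$
\langle v(y^s)-\bar v,w\rangle=0\ \text{ for all }s,\qquad\langle x^*,w\rangle\le\sum_s\alpha_s\,q(y^s,w).
$$

*Proof.* For $w=0$ this follows from (3.1), since $q(y,0)=0$ by the second order necessary condition. So let $|w|=1$, and suppose that the assertion is false.

*Step 1: separation.* Put $\vartheta(y):=q(y,w)$ if $\langle v(y)-\bar v,w\rangle=0$, and $\vartheta(y):=-\infty$ otherwise. By LICQ, a vector $a$ admissible for $y$ is a limit of vectors admissible for nearby solutions. Hence $\vartheta$ is upper semicontinuous and bounded above on the compact set $S(\bar x)$.

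By Carathéodory's theorem, the set $\operatorname{co}\{(v(y),c)\mid y\in S(\bar x),\ c\le\vartheta(y)\}$ is then closed. It is the hypograph of a concave function that is bounded above, and it does not contain $(\bar v,\langle x^*,w\rangle)$. So there are $c<\langle x^*,w\rangle$ and $b\in\mathbb R^n$ with
$$
\vartheta(y)<c+\langle b,v(y)-\bar v\rangle\qquad(y\in S(\bar x)).
$$

*Step 2: a uniform quadratic majorant.* For each $y\in S(\bar x)$ choose an admissible $a$ and $M>0$ with
$$
\langle\nabla^2L\,(w,a),(w,a)\rangle-M\langle v(y)-\bar v,w\rangle^2<c+\langle b,v(y)-\bar v\rangle.
$$
Take adapted coordinates whose affine members are constant in the direction $(w,a)$. Then $\nabla_xY(\bar x,0)w=a$, so the first term equals $\langle\nabla^2_{xx}\tilde f(\bar x,0)w,w\rangle$.

Cover $S(\bar x)$ by finitely many small charts of this kind, and apply Taylor's formula to the bound $\varphi(x+\Delta)\le\tilde f(x+\Delta,\xi)$. We obtain a single $M$ with the following property. For $(x,v)$ near $(\bar x,\bar v)$, $y\in S(x)$ and small $\Delta$, there is a symmetric matrix $A$, bounded uniformly in these data, such that
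$$
\varphi(x+\Delta)\le\varphi(x)+\langle v(x,y),\Delta\rangle+\tfrac12\langle A\Delta,\Delta\rangle, \tag{4.1}
$$
$$
\langle Aw,w\rangle-M\langle v(x,y)-v,w\rangle^2\le c+\langle b,v(x,y)-v\rangle.
$$

Let $v=\sum\alpha_sv_s$ be a convex combination of vectors $v_s=v(x,y^s)$, $y^s\in S(x)$. The weights $\alpha_s(1-\frac M2\langle v_s-v,\Delta\rangle)$ sum to one and are nonnegative for small $\Delta$. Averaging (4.1) with these weights gives
$$
\varphi(x+\Delta)\le\varphi(x)+\langle v,\Delta\rangle+\tfrac12\langle\bar A\Delta,\Delta\rangle+O(|\Delta|^3).
$$
Here $\bar A=\sum\alpha_s\big(A_s-M(v_s-v)(v_s-v)^\top\big)$ is uniformly bounded and $\langle\bar Aw,w\rangle\le c$.

Fix $c'$ with $c<c'<\langle x^*,w\rangle$, and put $B:=c'ww^\top+M'(I-ww^\top)$. For large $M'$, the matrices $B-\bar A$ are uniformly positive definite. Thus there is $\delta>0$ such that, for all $(x,v)\in\mathcal G$ near $(\bar x,\bar v)$,
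$$
\varphi(x+\Delta)\le\varphi(x)+\langle v,\Delta\rangle+\tfrac12\langle B\Delta,\Delta\rangle\qquad(|\Delta|\le\delta). \tag{4.2}
$$

*Step 3: passage to normals.* We use a local form of the argument of Poliquin and Rockafellar [13, Theorem 2.1]. Let $(x_0^*,-w_0)$ be a regular normal to $\mathcal G$ at such a point $(x,v)$. Put $\chi:=Bw_0-x_0^*$ and $e:=\lambda w_0+\chi$, where $\lambda>0$. For small $\varepsilon>0$, let $\Delta$ maximize
$$
\varphi(x+\Delta)-\langle v-\varepsilon e,\Delta\rangle-\tfrac12\langle(B+\lambda I)\Delta,\Delta\rangle\quad\text{over }|\Delta|\le\delta.
$$
By (4.2), $\Delta=O(\varepsilon)$. Hence $v':=v-\varepsilon e+(B+\lambda I)\Delta\in\bar\partial\varphi(x+\Delta)$.

Adding (4.2) at $(x,v)$ and at $(x+\Delta,v')$ gives $\langle v'-v,\Delta\rangle\le\langle B\Delta,\Delta\rangle$, and so $|\Delta|\le\varepsilon|e|/\lambda$. The normal inequality reads $\varepsilon\langle w_0,e\rangle\le\langle e,\Delta\rangle+o(\varepsilon)$. Therefore $\lambda\langle w_0,e\rangle\le|e|^2$, that is, $\langle\chi,\lambda w_0+\chi\rangle\ge0$.

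Letting $\lambda\to\infty$ gives $\langle x_0^*,w_0\rangle\le\langle Bw_0,w_0\rangle$. Passing to limits of regular normals, we get $\langle x^*,w\rangle\le c'$, a contradiction. ∎

## 5. Exact generalized Hessians for finite solution sets

### 5.1. The formula

Let $f,g$ be $C^\infty$ and $S(\bar x)=\{y^1,\dots,y^r\}$. Assume that each $y^s$ is regular, or has corank one and finite order. We attach the index $s$ to the objects $h,J,Q,d,\kappa,\theta$ of Section 3. With all derivatives taken at $(\bar x,0)$, put $H_s:=\nabla^2_{xx}h_s$, $v_{s,0}:=\nabla_xh_s$, and
$$
v_{s,j}:=\begin{cases}\partial_{t_j}\nabla_xh_s,&1\le j\le|\theta_s|,\quad y^s\text{ regular},\\[2pt]
\frac1{j!}\,\partial_t^j\nabla_xh_s,&1\le j<d_s,\quad y^s\text{ of corank one}.\end{cases}
$$
Consider two conditions.

**(Q)** The vectors $v_{s,0}-v_{1,0}$ $(s\ge2)$, together with the $v_{s,j}$ for $y^s$ of corank one and $1\le j<d_s/2$, are linearly independent.

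**(T)** The vectors $v_{s,0}-v_{1,0}$ $(s\ge2)$, together with all $v_{s,j}$ $(j\ge1)$ except $v_{s,d_s-1}$ for two-sided $y^s$, are linearly independent.

Condition (T) implies (Q). Under (Q), each $\bar v\in\bar\partial\varphi(\bar x)$ is a unique convex combination $\sum\alpha_sv_{s,0}$, in which some weights may vanish. For $w\in\mathbb R^n$ put
$$
\omega_{s,0}:=\langle v_{s,0}-\bar v,w\rangle,\qquad\omega_{s,j}:=\langle v_{s,j},w\rangle\quad(j\ge1).
$$
For regular $y^s$, the condition on $c_s=(c_{s,j})_j$ is
$$
(c_{s,0},-\omega_{s,0})\in N_\Theta(0,\alpha_s),\qquad
\Big(c_{s,j},\,-\alpha_s\omega_{s,j}-\sum_{i\ge1}(Q_s)_{ji}c_{s,i}\Big)\in N_\Theta(0,0)\quad(j\ge1). \tag{5.1}
$$
For $y^s$ of corank one, it is
$$
(c_s,-\omega_s)\in\mathcal N(J_s,d_s,\alpha_s/\kappa_s). \tag{5.2}
$$
Let $\mathcal H(w)$ denote the right side of (1.2).

**Theorem 5.1.** *In this setting, let $\bar v\in\bar\partial\varphi(\bar x)$ and $w\in\mathbb R^n$.*

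*(i) Under (Q), $\ \partial^2\varphi(\bar x|\bar v)(w)\subseteq\mathcal H(w)$.*

*(ii) Under (T), $\ \partial^2\varphi(\bar x|\bar v)(w)=\mathcal H(w)$.*

*Proof. Step 1: lifting the graph.* Let $z=(x,\tau)$ and $\bar z=(\bar x,\varphi(\bar x))$. For each $s$ we define a variable $\eta_s$ with reference value $\bar\eta_s$, smooth maps $G_s$ and $\Psi_s$, and a closed set $\Omega_s$.

For regular $y^s$, take $\eta_s=(a,t)$, $\bar\eta_s=(\alpha_s,0)$, and
$$
G_s:=\big(h_s(x,t)-\tau,\ \nabla_th_s(x,t)\big),\qquad\Psi_s:=a\,(\nabla_xh_s(x,t),-1).
$$
Let $\Omega_s$ consist of the pairs of vectors whose corresponding coordinates form points of $\Theta$. Near the reference point, $(G_s,\eta_s)\in\Omega_s$ says that $t$ minimizes the strongly convex function $h_s(x,\cdot)$ locally on $J_s$, and that $(h_s(x,t)-\tau,a)\in\Theta$. This minimizer is a Lipschitz function of $x$.

For $y^s$ of corank one, (F3) gives
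$$
h_s(x,t)-\tau=U(z,t)P_z(t),\qquad P_z(t)=t^{d_s}+\sum_{j<d_s}G_{s,j}(z)t^j, \tag{5.3}
$$
with $U(\bar z,0)=\kappa_s>0$. Take $\eta_s=\mu\in\mathbb R^{d_s}$, $\bar\eta_s=\alpha_s\kappa_s\delta_0$, $\Omega_s=\Omega(J_s,d_s)$, $G_s=(G_{s,j})_j$ and $\Psi_s:=\nabla G_s(z)^\top\mu$.

For $z$ near $\bar z$, all roots of $P_z$ are small. So $(G_s,\mu)\in\Omega_s$ says that $h_s(x,\cdot)\ge\tau$ on $J_s$ near $0$, and that $\mu$ is a nonnegative measure on the points where equality holds. In that case
$$
\Psi_s=\int U(z,t)^{-1}\,(\nabla_xh_s(x,t),-1)\,d\mu(t).
$$

Put $\zeta:=(z,\eta)$, $\Phi(\zeta):=(G_s,\eta_s)_s$, $\Omega:=\prod\Omega_s$ and $Z:=\Phi^{-1}(\Omega)$. The map $\Psi=(\Psi_x,\Psi_\tau):=\sum\Psi_s$ satisfies $\Psi(\bar\zeta)=(\bar v,-1)$. Near $\bar\zeta$ define
$$
\Xi(\zeta):=(x,\,-\Psi_x/\Psi_\tau).
$$
If $\zeta\in Z$ is near $\bar\zeta$, then $\tau\le\varphi(x)$, and equality holds because $\Psi\ne0$. By Lemma 3.2, $\Xi(\zeta)\in\mathcal G$.

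Conversely, let $(x,v)\in\mathcal G$ be near $(\bar x,\bar v)$, and let $\lambda$ be near $1$. Lemma 3.2 provides a *lift* $\zeta=(x,\varphi(x),\eta)\in Z$ with $\Psi(\zeta)=\lambda(v,-1)$. Since the weights $\alpha_s$ are unique, these lifts tend to $\bar\zeta$ as $(x,v,\lambda)\to(\bar x,\bar v,1)$.

*Step 2: the multiplier system.* We claim that $x^*\in\mathcal H(w)$ if and only if
$$
\nabla\Xi(\bar\zeta)^\top(x^*,-w)\in\nabla\Phi(\bar\zeta)^\top N_\Omega(\Phi(\bar\zeta)). \tag{5.4}
$$
Put $\hat w:=(w,\langle\bar v,w\rangle)$, $\hat v_{s,0}:=(v_{s,0},-1)$, and $\hat v_{s,j}:=(v_{s,j},0)$ for $j\ge1$. Then $\omega_{s,j}=\langle\hat v_{s,j},\hat w\rangle$. At $\bar\zeta$, the functions $\langle w,-\Psi_x/\Psi_\tau\rangle$ and $\langle\hat w,\Psi\rangle$ have the same differential. So (5.4) asks for pairs $(\ell_s,W_s)\in N_{\Omega_s}(0,\bar\eta_s)$ with
$$
(x^*,0)=\sum_s\big[\nabla_z\Psi_s^\top\hat w+\nabla_zG_s^\top\ell_s\big],\qquad
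W_s=-\nabla_{\eta_s}\Psi_s^\top\hat w-\nabla_{\eta_s}G_s^\top\ell_s. \tag{5.5}
$$
It suffices to show that the $s$th bracket ranges over the vectors
$$
\alpha_s(H_sw,0)+\sum_jc_{s,j}\hat v_{s,j}
$$
with $c_s$ satisfying (5.1) or (5.2). The last coordinate in (5.5) then gives $\sum_sc_{s,0}=0$.

For regular $y^s$ this is direct differentiation, with $c_s=\ell_s$ and $\nabla_th_s(\bar x,0)=0$.

Let $y^s$ have corank one, and drop the index $s$. By Theorem 2.1, the bracket is
$$
\alpha\kappa\nabla^2G_0\,\hat w+\sum_j\ell_j\nabla G_j,\qquad\text{where } W_j=-\langle\nabla G_j,\hat w\rangle\text{ and }(\ell,W)\in\mathcal N(J,d,\alpha\kappa).
$$
Let $U_i$ be the Taylor coefficients of $U(\bar z,\cdot)$, so that $U_0=\kappa$. Differentiating (5.3) in $z$ at $\bar z$ gives the triangular relations
$$
\hat v_j=\sum_{i\le j}U_{j-i}\nabla G_i\qquad(j<d). \tag{5.6}
$$
Hence $W_j=0$ for all $j<\rho$ exactly when $\omega_j=0$ for all $j<\rho$, and then $\omega_\rho=-\kappa W_\rho$. Also, the sums $\sum_{j\le\rho}\ell_j\nabla G_j$ are the sums $\sum_{j\le\rho}c_j\hat v_j$ with $c_\rho=\ell_\rho/\kappa$. The relation $\ell_\rho=\gamma W_\rho$ becomes $c_\rho=-\gamma\kappa^{-2}\omega_\rho$. This turns $\mathcal N(J,d,\alpha\kappa)$ into condition (5.2).

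If $\alpha>0$, then $\rho\ge1$, so $W_0=0$ and $c_0$ is unrestricted. Differentiating (5.3) twice in $z$ at $(\bar z,0)$ gives
$$
\kappa\nabla^2G_0\,\hat w=(Hw,0)-\langle\nabla_zU,\hat w\rangle\nabla G_0.
$$
The last term is absorbed in $c_0$. This proves the claim.

*Step 3: proof of (i).* The map $\Xi$ sends $Z$ locally into $\mathcal G$. So a regular normal to $\mathcal G$ pulls back to a regular normal to $Z$ at any lift. In the limit, $x^*\in\partial^2\varphi(\bar x|\bar v)(w)$ implies $\nabla\Xi(\bar\zeta)^\top(x^*,-w)\in N_Z(\bar\zeta)$.

By (F2) and Step 2, it remains to show that (5.5) with $x^*=0$ and $w=0$ has only the zero solution.

For $y^s$ of corank one we get $W_s=0$. Then (2.1) gives $\ell_{s,j}=0$ for $j\ge d_s/2$.

For regular $y^s$, write $\ell_s=(\ell_{s,0},\ell')$, so that $W_s=(0,-Q_s\ell')$. The two coordinates of a normal to $\Theta$ have a nonnegative product. Hence $\langle Q_s\ell',\ell'\rangle\le0$, and $\ell'=0$.

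The remaining coefficients vanish by (5.6) and (Q).

*Step 4: proof of (ii) under a stronger condition.* Assume first that (T) holds without its exception. Then all the $\hat v_{s,j}$ are linearly independent. By (5.6), $\nabla_z(G_s)_s$ is surjective, and hence so is $\nabla\Phi(\bar\zeta)$.

On $Z$ near $\bar\zeta$, the point $\zeta$ is a Lipschitz function of $(x,\Psi(\zeta))$. Indeed, $\tau=\varphi(x)$ and the variables $t$ of the regular solutions are Lipschitz in $x$. The map $\Psi$ is linear in the remaining variables $a$ and $\mu$, with a smooth coefficient matrix of full column rank.

Let $x^*\in\mathcal H(w)$. By Step 2 and (F2), $\nabla\Xi(\bar\zeta)^\top(x^*,-w)\in N_Z(\bar\zeta)$. So there are $\zeta_k\to\bar\zeta$ in $Z$ and $\varepsilon_k\to0$ such that $\nabla\Xi(\zeta_k)^\top(x^*,-w)$ is an $\varepsilon_k$-normal to $Z$ at $\zeta_k$.

Lift each $(x,v)\in\mathcal G$ near $\Xi(\zeta_k)$ with $\lambda=-\Psi_\tau(\zeta_k)$. For large $k$, the lift satisfies $|\zeta-\zeta_k|\le C|(x,v)-\Xi(\zeta_k)|$, with $C$ independent of $k$. Therefore $(x^*,-w)$ is a $C\varepsilon_k$-normal to $\mathcal G$ at $\Xi(\zeta_k)$. By (F1), $x^*\in\partial^2\varphi(\bar x|\bar v)(w)$.

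*Step 5: proof of (ii) in general.* Steps 1–4 use only the representation in Lemma 3.2. For each two-sided $y^s$, introduce a further parameter $b_s$ and replace $h_s(x,t)$ by $h_s(x,t+b_s)$. Near $(\bar x,0)$, this represents the function $\tilde\varphi(x,b)=\varphi(x)$ in the same way.

The exceptional vector $v_{s,d_s-1}$ acquires the $b_s$-component $d_s\kappa_s\ne0$. All other new components of the vectors $v_{s,j}$ vanish. So (T) allows us to apply Step 4 to $\tilde\varphi$.

In the direction $(w,0)$, the term $\alpha_sH_sw$ acquires the $b_s$-component $\alpha_s\omega_{s,1}$, which vanishes under (5.2). Thus $x^*\in\mathcal H(w)$ implies
$$
(x^*,0)\in\partial^2\tilde\varphi\big((\bar x,0)\,|\,(\bar v,0)\big)(w,0)=\partial^2\varphi(\bar x|\bar v)(w)\times\{0\}.\qquad∎
$$

If all solutions are regular and all $\theta_s$ are empty, (1.2) reduces, up to sign, to the known formula for a finite maximum [5, 12]. If in addition $r=1$, it reduces to the classical Hessian [6].

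**Example 5.2.** In (1.1), the solution $y=0$ at $\bar x=0$ is two-sided, with $d=4$, $\kappa=1$, $H=0$, $v_1=(1,0)$ and $v_2=(0,1)$. So (T) holds, and
$$
\partial^2\varphi(0|0)(w)=\begin{cases}\mathbb R\times[-w_2/2,\,0],&w_1=0,\ w_2\ge0,\\ \mathbb R\times\{0,\,-w_2/2\},&w_1=0,\ w_2<0,\\ \emptyset,&w_1\neq0.\end{cases}
$$
Near the origin, $\operatorname{gph}S=\{x_1+2x_2y+4y^3=0,\ x_2+2y^2\ge0\}$. Hence
$$
D^*S(0|0)(0)=\{x^*\mid(x^*,0)\in N_{\operatorname{gph}S}(0,0)\}=\mathbb R\times\mathbb R_-.
$$
This cone contains a line, so the qualification condition of [15, Theorem 5.3] fails. For $w=(0,-2)$, the right side of that theorem is $\mathbb R\times\mathbb R_-$. It misses the element $(0,1)$ of the generalized Hessian.

The same condition fails at $\bar x=0$ for $\min_{|y|\le1}(xy-y^2)$, since $D^*S(0|\pm1)(0)=\pm\mathbb R_+$. Here both solutions are regular and (T) holds.

**Example 5.3.** Let $f=y^4+\langle b,x\rangle y^2+x_1y$ on $|y|\le1$, with $n\ge2$. The first and second derivatives of $f$ at the origin do not depend on $b$. For $w\ne0$ with $w_1=0$, Theorem 4.1 gives $\langle x^*,w\rangle\le0$.

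If $\langle b,w\rangle\ne0$, then (T) holds, and Theorem 5.1 gives $-\frac12\langle b,w\rangle b\in\partial^2\varphi(0|0)(w)$. As $b$ varies, these vectors fill the open half-space $\langle x^*,w\rangle<0$. So no smaller closed bound follows from these first and second derivatives, and higher derivatives must enter (1.2).

### 5.2. Generic validity of the formula

The next result uses the transversality method familiar from the study of singularities of maximum functions [2]. We use the parametric transversality theorem: if a $C^\infty$ map $E(\cdot\,;\cdot)$ is transversal to a submanifold, then so is $E(\cdot\,;\pi)$ for almost every $\pi$ [9, Chapter II].

**Proposition 5.4.** *Let $f,g$ be $C^\infty$. Let $X\subseteq\mathbb R^n$ be an open set on which $K$ is nonempty-valued and locally bounded, with LICQ at all feasible points. For almost every polynomial $\pi(y)$ of degree at most $(n+2)(n+3)$, the problem with objective $f+\pi$ has the following properties at every $x\in X$.*

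*(i) If each solution is regular or of corank one, then there are at most $n+1$ solutions, all orders are finite, and (T) holds in suitable adapted coordinates.*

*(ii) A solution is regular or of corank one if $m=1$, or if $n\le6$ and $\theta=\emptyset$, or if $n\le3$ and $|\theta|=1$.*

*In particular, (1.2) holds for all $\bar x\in X$, $\bar v\in\bar\partial\varphi(\bar x)$ and $w$ if $m=1$, or if $p=1$ and $n\le3$, or if $n\le6$ and no constraint is active at a solution.*

*Proof.* (i) Consider configurations $(\pi,x,y^1,\dots,y^r)$ of $r\le n+2$ distinct solutions, each regular or of corank one. Label a configuration by the kinds of its solutions, the sets $\nu_s$ and $\theta_s$, and integers $M_s$. We take $M_s=2$ for regular $y^s$, and allow $2\le M_s\le\min(d_s,n+3)$ otherwise, where $d_s$ may be infinite. There are finitely many labels.

Near a given configuration, form the reduced functions with $\pi$ as an additional parameter. Let $E$ collect the $t$-derivatives of $h_s-\tau$ of orders below $M_s$. They are evaluated at a free variable $t_s$ in the two-sided case, and at $t=0$ otherwise. Every nearby configuration with the same label gives a zero of $E(x,\tau,(t_s);\pi)$.

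The derivative of $h_s$ in a direction $\dot\pi$ is $\dot\pi(y_s(x,t))$, and $t\mapsto y_s(x,t)$ is an immersion. Polynomials of degree below $\sum M_s$ realize arbitrary jets of orders $M_s-1$ at the distinct points $y^s$. Hence $E$ is locally a submersion. For almost every $\pi$, zero is therefore a regular value of $E(\cdot\,;\pi)$ in this neighbourhood. Countably many such neighbourhoods cover all labelled configurations.

For $\pi$ outside the resulting null set, counting equations and variables excludes $r=n+2$ and $M_s=n+3$. So we may take all solutions, with $M_s=d_s$ for those of corank one. The column of $\nabla E$ belonging to $t_s$ has its only nonzero entry in the row of order $d_s-1$. After deleting these rows and columns, surjectivity of $\nabla E$ is exactly (T).

(ii) The case $m=1$ follows from Definition 3.1. Otherwise use countably many adapted charts, restrict $\tilde f$ to $\xi_\nu=0$, and put $e:=\dim\mathcal T$. The 3-jet of this restriction in $\xi$ depends submersively on $\pi$. Consider a solution that is neither regular nor of corank one. The gradient vanishes there, which imposes $e$ conditions. By optimality, the cubic term vanishes on every kernel vector of the Hessian that lies in $\mathcal T_0$.

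If $\theta=\emptyset$, the kernel contains a plane. For a fixed plane, the Hessian and the cubic term are subject to $2e-1$ and $4$ linear conditions. The planes form a family of dimension $2(e-2)$. So the jet lies in a semialgebraic set of codimension at least $e+7$. The point $(x,y)$ varies in a manifold of dimension $n+e$. For $n\le6$, transversality to a stratification shows that almost every $\pi$ avoids this set.

If $|\theta|=1$, the Hessian is semidefinite on $\mathcal T$ and singular on $\mathcal T_0$. So its kernel contains a line in $\mathcal T_0$. A fixed line imposes $e+1$ conditions, and the lines form a family of dimension $e-2$. The codimension is thus at least $e+3$, while $(x,y)$ varies in dimension $n+e-1$. For $n\le3$, almost every $\pi$ avoids this set. ∎

## 6. Final discussion and open questions

Formula (1.2) shows what a degenerate minimizer of order $d$ contributes to the generalized Hessian. Only the vectors $v_{s,j}$ with $j\le d/2$ occur in the sum. The leading coefficient $\kappa_s$ matters only at the level $j=d/2$. No coderivative of the solution map or of the multiplier map has to be computed.

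Theorem 5.1 needs smoother data than the estimates of [15], and it does not cover every solution set. It leaves out infinite solution sets, solutions of infinite order, and solutions outside Definition 3.1. The last class includes kernels of dimension two or more, and failure of the strong second order condition with several weakly active constraints. In these cases we obtain only Theorem 4.1. Exact formulas for them would call for an analogue of Theorem 2.1 in several variables, where the factorization used in Step 2 of its proof is not available. We have also kept LICQ throughout.
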